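# Noiseless Polynomial Bandits: Optimal Regret Below the Algebraic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A noiseless polynomial bandit can be solved by recovering the reward function, with regret of the order of the algebraic dimension of the class [HHK+21]. For two-layer polynomial networks of width $k$ on the unit ball of $\mathbb R^d$, this gives $O(dk)$. We show that recovery is wasteful. For $k\le d$, a randomized algorithm has regret $O(d+k\sqrt{\min\{T,dk\}})$, so width costs nothing up to $k=d^{1/3}$. For every even degree $p\ge4$, when rewards are at most one and may be polynomially negative, we determine the minimax regret for all $d,k,T$:
$$\Theta\Big(\min\big\{T,\ \ d+k\sqrt T,\ \ d+\sqrt{dk^3},\ \ dk,\ \ d^p\big\}\Big).$$
The noiseless problem therefore has a $\sqrt T$ regime, and parameter counting gives the right order only when $k=O(1)$ or $k=\Omega(d)$. The upper bound also holds for any known polynomial of $k$ hidden linear forms with rewards in $[-1,1]$, where it is tight in degree four. Deterministic algorithms cannot beat $dk$.

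## 1 Introduction

In a noiseless bandit, each action reveals an exact value of the reward function. If that function lies in an algebraic family, each value is an equation in the unknown parameters. Huang, Huang, Kakade, Lee, Lei, Wang and Yang [HHK+21] showed that random actions determine the reward after a number of rounds proportional to the algebraic dimension of the family. They noted that this cannot be improved in general. Their examples are width-$k$ polynomial networks, with regret $O(dk)$, and arbitrary degree-$p$ polynomials of $k$ linear forms, with regret $O(dk+k^p)$.

Both bounds pay for $k$ hidden vectors in $\mathbb R^d$, although the learner needs only one vector, the best action. The same paper shows that adaptive, gradient-based exploration beats non-adaptive estimation when rewards are noisy. Yet its noiseless algorithm is non-adaptive. This suggests the following question:

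> *Without noise, is maximizing a polynomial network cheaper than recovering it? If so, what replaces the algebraic dimension?*

**Contributions:**

1. We give an algorithm that finds an $\varepsilon$-optimal action with $O(d+k^2/\varepsilon^2)$ evaluations, and derive regret $O(d+k\sqrt{\min\{T,dk\}})$. It needs no orthogonality, gap or conditioning assumption. For arbitrary polynomials of $k$ linear forms with $p\ge3$, it improves $dk+k^p$ to $d+k^p$.

2. For even $p\ge4$, we prove matching lower bounds for the homogeneous versions of both examples. They hold for all widths and horizons and lose no logarithmic factor. The hard instances have maximum reward at most one, as in [HHK+21], and take polynomially large negative values.

3. For rewards in $[-1,1]$, the upper bound is tight for a fixed quartic function of $k$ linear forms. Networks with rewards in $[-1,1]$ also have a $\sqrt T$ lower bound, although our bounds for that class do not match when $k>d^{1/3}$.

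4. Randomization is necessary: deterministic algorithms suffer $\Omega(\min\{T,dk\})$ for $k\le d$.

As with the noiseless results of [HHK+21], we count observations and allow unlimited exact computation.

### 1.1 Related Work

**Non-concave Bandits.** To our knowledge, the dimension bound of [HHK+21] is the best previous guarantee for these classes without noise. Noiseless local optimization is studied in [DYM21], and abstract classes in [BPDS25]. For a single hidden direction with noisy rewards, [LH21, RHJR24] quantify the benefit of adaptivity.

**Few Hidden Directions.** The algorithms of [FSV12, CM20] recover the whole hidden subspace. Optimizing on a random subspace is the idea behind random embeddings [WHZ+16]. On the unit ball, an $m$-dimensional embedding shrinks the reachable hidden coordinates by about $\sqrt{m/d}$. De, Mossel and Neeman [DMN19] learn a function of $k$ directions up to rotation, using a number of queries independent of $d$ and exponential in $k$. Our first step is in the spirit of these works. The new step lifts the solution to a feasible action with $O(d)$ evaluations.

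**Sketching.** Preconditioning with a sampled Gram matrix is standard for least squares [RT08, PW16], and geometrically varying sketch sizes appear in [WOX22]. We combine these ideas with projections onto a non-convex level set.

**Lower Bounds for Exact Queries.** Adaptive lower bounds are known for spiked matrices [SER18, KW23], convex quadratics [DDL+26] and tensor PCA [Kho26]. We follow this literature in orthogonalizing measurements and comparing with an unspiked model. A stopping rule that depends on the spike also appears in [Kho26]. Our hard networks hide the spike in a code with limited independence, built from a sparse random graph in the manner of Siegel [Sie04].

## 2 Preliminaries

### 2.1 Setup: Noiseless Polynomial Bandit

Let $d\ge2$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. In round $t$ the learner chooses $a_t\in\mathbb B$ and observes $f(a_t)$. With $f^*=\max_{\mathbb B}f$, the minimax regret of a class $\mathcal F$ is
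$$\mathfrak R(\mathcal F,T)=\inf_{\text{learner}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big(f^*-f(a_t)\big).$$
Learners may be randomized. The degree $p\ge2$ is fixed. Constants $c,C$, and those hidden in $O,\Omega,\Theta,\asymp$, depend only on $p$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $P_S$ for the orthogonal projection onto $S$.

**Polynomials of $k$ linear forms.** Let $\mathcal Q$ be a known semialgebraic set, of dimension $s$, of polynomials on $\mathbb R^k$ of degree at most $p$. We call its members *links*. For $1\le\Lambda<\infty$, put
$$\mathcal F_\Lambda(\mathcal Q)=\big\{f(a)=q(Ua):\ q\in\mathcal Q,\ U\in\mathbb R^{k\times d},\ -\Lambda\le f\le1\text{ on }\mathbb B\big\}.$$

**Two-layer networks.** The class $\mathcal N_\Lambda$ is the case of the links $\sum_{j\le k}\lambda_jx_j^p$. Its members are $f(a)=\sum_{j\le k}\lambda_j\langle w_j,a\rangle^p$, and $s=k$. Allowing arbitrary polynomial activations gives $s\le pk+1$.

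### 2.2 Warm-up: Identifying the Reward

The first lemma is a pointwise form of the identification argument in [HHK+21]. The second shows that exact observations let the learner explore while staying close to any chosen action, which we call the *anchor*. Both are proved in Appendix A.

**Lemma 2.1 (Identification).** Let $\mathcal V$ be a semialgebraic set of polynomials on $\mathbb R^m$ with $\dim\mathcal V\le n$, and fix $f\in\mathcal V$. Almost surely, the values of $f$ at $n+1$ independent Gaussian points determine $f$ within $\mathcal V$.

**Lemma 2.2 (Anchoring).** Let $f\in\mathcal F_\Lambda(\mathcal Q)$, $a\in\mathbb B$ and $x\in\mathbb R^d$. The value $f(x)$ can be computed in $p+1$ rounds, each with reward at least $f(a)-1/T$.

Anchoring at $0$ and identifying $f$ gives the baseline
$$\mathfrak R(\mathcal F_\Lambda(\mathcal Q),T)\le C\min\{T,\ dk+s,\ d^p\}.\tag{1}$$

## 3 Main results

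| Class | Identification | Our upper bound | Our lower bound |
|---|---|---|---|
| Networks, $k\le d$ (∗) | $dk$ | $d+\sqrt{dk^3}$ | $d+\sqrt{dk^3}$ |
| Networks, $k\ge d$ (∗) | $\min\{dk,d^p\}$ | unchanged | $\min\{dk,d^p\}$ |
| All homogeneous links (∗) | $dk+k^p$ | $d+k^p$ | $d+k^p$ |
| Worst known quartic link, $\Lambda=1$ | $dk$ | $d+\sqrt{dk^3}$ | $d+\sqrt{dk^3}$ |
| Networks, $p\ge3$, $\Lambda=1$ | $dk$ | $d+\sqrt{dk^3}$ | $d+k\sqrt{d/\log 2k}$ |

*Table 1: Regret for long horizons, up to constants. Rows marked (∗) assume even $p\ge4$ and $\Lambda\ge d^{p^2}$. The last three rows assume $k\le d$.*

### 3.1 Upper Bounds via Lifting from a Random Subspace

In this subsection $k\le d$, and we assume that either $\Lambda=1$ or every link is homogeneous of degree $p$.

**Algorithm.** Identifying $f$ on a random $m$-dimensional subspace takes about $km+s$ evaluations. This reveals the link exactly, in suitable coordinates. It also reveals the ellipsoid $U\mathbb B$, up to relative error $\sqrt{k/m}$. The learner therefore knows which reward level is attainable, but the points it knows at that level may have norm about $\sqrt{d/m}$.

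To find a feasible point, the learner repeatedly projects onto the known superlevel set. Each residual is normal to that set, so its lift to $\mathbb R^d$ is a multiple of a single gradient of $f$. The residuals shrink geometrically, and later gradients need only be computed on smaller subspaces.

> **Algorithm 1: Restrict and lift**
>
> **Input:** an integer $m<d$ with $\delta:=C_1\sqrt{k/m}\le1/4$, where $C_1\ge1$ is a large absolute constant.
>
> **Initialization:** Put $\ell=\lceil\log_2(d/m)\rceil$ and $d_i=\min\{d,2^{\ell-i}m\}$. For $0\le i\le\ell$, draw a uniformly random subspace $S_i$ of dimension $d_i$. Put $S=S_\ell$ and $a_0=0$.
>
> **Restriction:**
> 1. Identify $f|_S$ by Lemma 2.1. Let $F\subseteq S$ be the span of its gradients, and put $g=f|_F$. If $F=\{0\}$, output $0$.
> 2. Choose points $\xi_j\in F$ such that the vectors $\nabla g(\xi_j)$ form a basis of $F$.
> 3. Let $g^*$ be the maximum of $g$ on the ball of radius $\rho=(1-2\delta)\sqrt{d/m}$. Choose a regular value $\theta\in[g^*-\delta,g^*]$ of $g$, and put $\Omega=\{x\in F:g(x)\ge\theta\}$.
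>
> **Lifting:** For $i=0,\dots,\ell$:
>
> 4. Find $z_i\in F$ with $\langle\nabla g(\xi_j),z_i\rangle=\langle\nabla f(\xi_j),a_i\rangle$ for all $j$.
> 5. Let $x_i$ be a nearest point of $\Omega$ to $z_i$, and write $x_i-z_i=\mu_i\nabla g(x_i)$.
> 6. Put $a_{i+1}=a_i+(m/d_i)\,\mu_i\,P_{S_i}\nabla f(x_i)$.
>
> **Output:** $\hat a=a_{\ell+1}$.

Each directional derivative of $f$ is computed by interpolation from $p+1$ evaluations.

**Theorem 3.1 (Evaluation complexity).** Algorithm 1 uses at most $km+s+1+6(p+1)d$ evaluations. With probability at least $1-e^{-3k}$, its output satisfies $\hat a\in\mathbb B$ and $f^*-f(\hat a)\le4p^2\delta$.

We run the algorithm with doubling values of $m$, anchored at the best action found so far.

**Theorem 3.2 (Regret bound).** With a constant independent of $\Lambda$,
$$\mathfrak R(\mathcal F_\Lambda(\mathcal Q),T)\le C\Big(d+s+k\sqrt{\min\{T,dk\}}\Big).$$

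The proofs are in Appendix B.

**Remark 3.3 (Why $\sqrt T$ appears).** After $T$ rounds the learner has seen about $T/k$ columns of $U$, in a random basis. The best action depends on the Gram matrix of all $d$ columns. The sample estimates that matrix with relative error $\sqrt{k/(T/k)}=k/\sqrt T$. The unseen columns thus act as noise until $T\asymp dk$, when none remain.

### 3.2 Lower Bounds for Two-layer Networks ($\mathcal N_\Lambda$)

No adaptive strategy avoids this sampling error.

**Theorem 3.4 (Minimax regret).** Let $p\ge4$ be even and $\Lambda\ge d^{p^2}$. For all $k,T\ge1$,
$$\mathfrak R(\mathcal N_\Lambda,T)\asymp\min\big\{T,\ \ d+k\sqrt T,\ \ d+\sqrt{dk^3},\ \ dk,\ \ d^p\big\}.$$

For long horizons, the regret has four regimes:

| Width | $k\le d^{1/3}$ | $d^{1/3}\le k\le d$ | $d\le k\le d^{p-1}$ | $k\ge d^{p-1}$ |
|---|---|---|---|---|
| Regret | $d$ | $\sqrt{dk^3}$ | $dk$ | $d^p$ |

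**Corollary 3.5.** Under the same assumptions, let $k\le d$.

(a) For $0<\varepsilon\le c$, finding an $\varepsilon$-optimal action for $\mathcal N_\Lambda$ with probability $2/3$ takes $\Theta(d+\min\{k^2/\varepsilon^2,dk\})$ evaluations.

(b) If $\mathcal Q$ consists of all homogeneous links of degree $p$, then $\mathfrak R(\mathcal F_\Lambda(\mathcal Q),T)\asymp\min\{T,d+k^p\}$.

#### 3.2.1 Proof Sketch of Theorem 3.4

We split the action as $(x,z)$ and use rewards of the form
$$\langle\phi(x),Wz\rangle-\text{(known penalty in }x).$$
Each observation is then one linear measurement of $W\in\mathbb R^{K\times D}$. The penalty confines the direction of $\phi(x)$ to a set $\mathcal Y$. The learner must find $y\in\mathcal Y$ for which $|W^\top y|$ is nearly largest.

We plant such a direction in the covariance of $W$. It stands out if $\mathcal Y$ has small Gaussian width
$$\omega(\mathcal Y)=\mathbb E\sup_{y\in\mathcal Y}|\langle\gamma,y\rangle|,\qquad\gamma\sim N(0,I).$$
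It is hard to find if its law is well spread. The next definition combines these requirements. In it, $C_*\ge1$ is an absolute constant fixed in Appendix C.1.

**Definition 3.6 (Hard pair).** Let $\mathcal Y$ be a compact set of unit vectors in $\mathbb R^K$, let $\pi$ be a probability law on $\mathcal Y$, and let $\Gamma,\nu\ge1$. The pair is *$(\Gamma,\nu)$-hard* if $\omega(\mathcal Y)\le\Gamma$ and, for some $\eta\in(0,1/4]$,
$$\pi\big(y^\top Ny>\eta\big)\le\exp\big(-10-10C_*^2\eta\Gamma^2\big)\quad\text{whenever }0\preceq N\preceq I,\ \operatorname{tr}N\le2\nu.\tag{2}$$

**Proposition 3.7 (Hidden direction).** Given a $(\Gamma,\nu)$-hard pair and an integer $D\ge C_*^2\Gamma^2$, put $\epsilon=C_*\Gamma/\sqrt D$. Draw $y\sim\pi$, and let $W$ have $D$ independent columns with law $N(0,I+\epsilon yy^\top)$. Write $v(y')=|W^\top y'|/\sqrt D$.

(i) There is an event $\mathcal G$, determined by $(y,W)$ and of probability at least $0.98$, on which:

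- $\|W\|_F^2\le200KD$, and $v\le3/2$ on $\mathcal Y$;
- $v(y)\ge1+0.4\epsilon$;
- $v(y')\le1+0.14\epsilon$ for all $y'\in\mathcal Y$ with $\langle y',y\rangle^2\le1/4$.

(ii) If an algorithm makes at most $\nu D$ exact adaptive linear measurements of $W$ and outputs a unit vector $\hat y$, then $\Pr(\langle\hat y,y\rangle^2>1/4)\le0.1$.

It remains to find a hard pair that a small network can encode. We use a code whose bits are products of three seed signs. A short seed makes the Gaussian width small. Limited independence gives (2). The sparse constraints give a penalty with linearly many monomials. The complete proofs are in Appendix C.

### 3.3 Lower Bounds for Rewards in $[-1,1]$

The penalty in Theorem 3.4 is steep, which is why that theorem needs a large $\Lambda$. A different link gives the same rate with bounded rewards.

**Theorem 3.8 (Bounded rewards).**

(a) For every $k$ there is a polynomial $q_k$ of degree four on $\mathbb R^k$ such that, for all $d\ge k$ and all $T$,
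$$\mathfrak R(\mathcal F_1(\{q_k\}),T)\asymp\min\big\{T,\ d+k\sqrt T,\ d+\sqrt{dk^3}\big\}.$$

(b) For every $p\ge3$ and $k\le d$,
$$\mathfrak R(\mathcal N_1,T)\ge c\min\big\{T,\ d+\sqrt{kT},\ d+k\sqrt{d/\log 2k}\big\}.$$

**Proposition 3.9 (Randomization is necessary).** For $k\le d$, every deterministic learner has worst-case regret at least $c\min\{T,dk\}$ on $\mathcal N_1$.

## 4 Conclusion

For polynomial networks of width $k\le d$, a deterministic learner must pay for all $dk$ parameters. A randomized learner pays $O(d)$ to construct good actions and $O(k\sqrt{\min\{T,dk\}})$ for its uncertainty about the Gram matrix of the hidden layer. Theorems 3.4 and 3.8(a) show that both costs are necessary.

We have not determined the minimax regret of networks with rewards in $[-1,1]$ when $k>d^{1/3}$. This includes all odd degrees, for which the range of a homogeneous reward is symmetric. For $p\ge3$ and $k\le d$, our bounds place the long-horizon regret between $d+k\sqrt{d/\log 2k}$ and $d+\sqrt{dk^3}$. It would also be useful to know for which links the restriction and projection steps can be made efficient.

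## Appendix A. Additional Preliminaries

We use four standard facts. The constants in (F2)–(F4) are absolute.

**(F1)** [Kel28] A polynomial of degree at most $p$ satisfies $\sup_{\mathbb B}|\nabla f|\le p^2\sup_{\mathbb B}|f|$.

**(F2)** [Ver18, Lemma 5.3.2] For a unit vector $e$, a uniformly random $n$-dimensional subspace $S\subseteq\mathbb R^d$ and $0<t\le1$,
$$\Pr\Big(\big|(d/n)|P_Se|^2-1\big|>t\Big)\le2\exp(-ct^2n).$$

**(F3)** [Ver18, Theorem 9.1.1] There is $C_0\ge1$ such that, for a standard Gaussian matrix $G$ with $D$ rows and any bounded set $\mathcal T$,
$$\mathbb E\sup_{x\in\mathcal T}\big||Gx|-\sqrt D|x|\big|\le C_0\,\omega(\mathcal T).$$

**(F4)** [RV13, Theorems 1.1 and 2.1] Let $\sigma$ be a uniform sign vector. If $\|Z\|_F\le1$, then $\mathbb E\exp(c(\sigma^\top Z\sigma-\operatorname{tr}Z))\le2$. For any matrix $B$ and any $r\ge1$,
$$\big\||B\sigma|-\|B\|_F\big\|_{L^{2r}}\le C\sqrt r\,\|B\|.$$

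**Proof of Lemma 2.1.** Consider the tuples $(f',x_0,\dots,x_n)$ with $f'\in\mathcal V\setminus\{f\}$ and $f'(x_i)=f(x_i)$ for all $i$. For fixed $f'$, each $x_i$ lies in the zero set of a nonzero polynomial, which has dimension at most $m-1$. By semialgebraic dimension theory [BCR98], the tuples form a set of dimension at most
$$n+(n+1)(m-1)<(n+1)m.$$
Its projection to $(x_0,\dots,x_n)$ therefore has measure zero. ∎

**Proof of Lemma 2.2.** Put $\tau=1/(2p^2\Lambda T)$ and $a'=(1-\tau)a$. Play $p+1$ distinct points within distance $\tau$ of $a'$, on a line through $a'$ and $x$. They lie in $\mathbb B$, and interpolation gives $f(x)$. By (F1), each has reward at least $f(a)-2\tau p^2\Lambda=f(a)-1/T$. ∎

## Appendix B. Omitted Proofs for the Upper Bounds

The assumption of Section 3.1 implies
$$f^*-\max_{(1-t)\mathbb B}f\le p^2t\qquad(0\le t\le1).\tag{3}$$
For $\Lambda=1$ this follows from (F1). For homogeneous $f$, the left side equals $(1-(1-t)^p)f^*\le pt$.

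### B.1 Proof of Theorem 3.1

**The steps are well defined.** The restriction $f|_S$ lies in a known semialgebraic family of dimension at most $km+s$, so Lemma 2.1 applies. It is constant along directions of $S$ orthogonal to $F$. Hence the gradients of $g$ span $F$, and the points $\xi_j$ exist. A regular value $\theta$ exists by Sard's theorem.

In step 5, take $\mu_i=0$ if $z_i\in\Omega$. Otherwise $g(x_i)=\theta$ and $\nabla g(x_i)\ne0$, and the Lagrange condition gives $\mu_i$. All choices can be made semialgebraically, hence measurably.

**Evaluation count.** Step 1 uses $km+s+1$ evaluations. Iteration $i$ uses at most $k+d_i\le2d_i$ directional derivatives. Since $\sum_id_i\le3d$, the stated count follows.

**The good event.** Let $E$ be the span of all gradients of $f$. Then $\dim E\le k$ and $f=f\circ P_E$. Apply (F2) with $t=\delta/6$ on a $1/4$-net of the unit sphere of $E$, of size at most $9^k$. This gives
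$$\big|(d/d_i)|P_{S_i}e|^2-|e|^2\big|\le(\delta/3)|e|^2\qquad\text{for all }e\in E,\ 0\le i\le\ell,\tag{4}$$
except with probability $2\cdot9^k\sum_i\exp(-c\delta^2d_i)$. The $d_i$ are $m,2m,\dots,2^{\ell-1}m$ and $d$, and $\delta^2m=C_1^2k$. For large $C_1$, the failure probability is thus at most $e^{-3k}$. Assume (4) from now on.

**The lift.** By (4), $P_S$ is injective on $E$, so $P_ES=E$. The gradients of $f|_S$ are the vectors $P_S\nabla f(P_Ex)$ with $x\in S$. Hence $F=P_SE$. Let $L:F\to E$ be the inverse of $P_S|_E$, viewed as a map into $\mathbb R^d$.

For $e\in E$ and $a\in\mathbb R^d$,
$$\langle e,L^\top a\rangle=\langle P_Se,L^\top a\rangle=\langle e,a\rangle.$$
So $a-L^\top a$ is orthogonal to $E$. Also $\nabla g(x)=P_S\nabla f(x)$ for $x\in F$. Therefore
$$f(a)=g(L^\top a),\qquad\nabla f(x)=L\nabla g(x)\quad(x\in F).\tag{5}$$
In particular, step 4 computes $z_i=L^\top a_i$.

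Define operators on $F$ by $M_i=(m/d_i)L^\top P_{S_i}L$. Since $P_SLx=x$, we have $M_\ell=I$. Comparing (4) for $i$ and for $\ell$ gives $\|M_i-I\|\le\delta$. As $S_0=\mathbb R^d$, it also gives $\|L\|^2\le(1+\delta)d/m$.

**Contraction.** Put $r_i=x_i-z_i$, so that $|r_i|=\operatorname{dist}(z_i,\Omega)$. By (5),
$$a_{i+1}-a_i=(m/d_i)P_{S_i}Lr_i,\qquad z_{i+1}=z_i+M_ir_i.$$
Since $x_i\in\Omega$,
$$|r_{i+1}|\le|x_i-z_{i+1}|=|(I-M_i)r_i|\le\delta|r_i|.$$
The set $\Omega$ meets the ball of radius $\rho$, so $|r_i|\le\delta^i\rho$. In the last iteration $M_\ell=I$, and hence $z_{\ell+1}=x_\ell\in\Omega$. By (5), $f(\hat a)\ge\theta$.

**Feasibility.** We have $|a_{i+1}-a_i|^2=(m/d_i)\langle r_i,M_ir_i\rangle$ and $d_i\ge d/2^i$. Thus
$$|\hat a|\le\sqrt{1+\delta}\,\sqrt{m/d}\;\rho\sum_{i\ge0}(\sqrt2\,\delta)^i=\frac{\sqrt{1+\delta}\,(1-2\delta)}{1-\sqrt2\,\delta}\le\frac{1-3\delta/2}{1-\sqrt2\,\delta}\le1.$$

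**Value.** If $|a|\le1-3\delta$, then $|L^\top a|\le(1-3\delta)\sqrt{(1+\delta)d/m}\le\rho$. By (3) and (5), $g^*\ge f^*-3p^2\delta$. Hence $f(\hat a)\ge g^*-\delta\ge f^*-4p^2\delta$. ∎

### B.2 Proof of Theorem 3.2

We may assume $k\ge d^{1/3}$. Adding unused link variables until $k=\lceil d^{1/3}\rceil$ changes the claimed bound by only a constant factor.

Put $m_j=2^j\lceil16C_1^2\rceil k$, and let $J$ be the first index with $m_J\ge d$. Stage $j<J$ runs Algorithm 1 with $m=m_j$. Stage $J$ identifies $f$, after which the learner plays a maximizer.

All evaluations use Lemma 2.2, which adds at most $1$ to the total regret relative to playing the anchors. The first anchor is $0$. After each stage, if its output is feasible, the learner evaluates it and makes it the anchor when it is better. The anchor's gap is therefore always at most $2$.

Stage $j$ lasts at most $C(d+s+2^jk^2)$ rounds. For $j<J$, it lasts at least $km_j$ rounds. By Theorem 3.1, the expected gap of the anchor after stage $j<J$ is at most
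$$C2^{-j/2}+2e^{-3k}\le C'2^{-j/2},$$
because $2^j\le d\le k^3$.

Stage $j+1$ starts within the horizon only if $2^jk^2\le T':=\min\{T,dk\}$. The expected regret is therefore at most
$$1+C\min\{T,d+s+k^2\}+C\sum_{j\ge0:\ 2^jk^2\le T'}2^{-j/2}\big(d+s+2^jk^2\big).$$
The sum is $O(d+s+k\sqrt{T'})$. Finally, $\min\{T,k^2\}\le k\sqrt{T'}$ because $k\le d$. ∎

## Appendix C. Omitted Proofs for the Lower Bounds

### C.1 Proof of Proposition 3.7

Set $C_*=2\cdot10^4C_0$, and note that $\epsilon\le1$.

**Part (i).** Given $y$, we can write $W^\top y'=G\,(y',\sqrt\epsilon\langle y,y'\rangle)$, where $G$ is a standard Gaussian $D\times(K+1)$ matrix. These augmented vectors form a set of width at most $\Gamma+1\le2\Gamma$. By (F3) and Markov's inequality, with probability at least $0.99$,
$$\Big|v(y')-\sqrt{1+\epsilon\langle y,y'\rangle^2}\Big|\le\frac{200C_0\Gamma}{\sqrt D}=\frac\epsilon{100}\qquad\text{for all }y'\in\mathcal Y.$$
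The bounds on $v$ follow from $1+0.41t\le\sqrt{1+t}\le1+t/2$ on $[0,1]$ and $\sqrt2+0.01<3/2$. Since $\mathbb E\|W\|_F^2\le2KD$, the Frobenius bound fails with probability at most $0.01$.

**Part (ii).** Fix the algorithm's random seed. Append the $D$ measurements that reveal $W^\top\hat y$. Orthonormalize all measurements in order, discarding redundant ones. This gives adaptively chosen matrices $A_1,\dots,A_n$, orthonormal in the Frobenius inner product, with $n\le2\nu D$.

Put $N=D^{-1}\sum_tA_tA_t^\top$. For a unit vector $u$, let $\Pi_u$ be the orthogonal projection $A\mapsto uu^\top A$, which has rank $D$. Then
$$D\,u^\top Nu=\sum_t\|\Pi_uA_t\|_F^2\le D.$$
Thus $0\preceq N\preceq I$ and $\operatorname{tr}N\le2\nu$. The span of the $A_t$ contains the range of $\Pi_{\hat y}$, so
$$D\,y^\top Ny\ge\operatorname{tr}(\Pi_y\Pi_{\hat y})=D\langle y,\hat y\rangle^2.$$
It suffices to bound the probability of the event $\mathcal E=\{y^\top Ny>\eta\}$.

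Let $\mathbb P_1$ be the given model. Let $\mathbb P_0$ be the model in which $y\sim\pi$ and $W$ is an independent standard Gaussian matrix. Under $\mathbb P_0$, the matrix $N$ is independent of $y$, so (2) bounds $\mathbb P_0(\mathcal E)$.

Fix $y$. Stop just before the first measurement that would raise $\sum_t\|\Pi_yA_t\|_F^2$ above $\eta D$, or at the end if there is none. Let $\tau$ be the number of answers received. Each measurement is determined by the earlier answers, so $\tau$ is a stopping time. Moreover, $\mathcal E$ is determined by $y$ and the stopped transcript.

We now bound the divergence between the laws of the stopped transcript. Regard $W$ as a vector $w$, with covariance $\Sigma=I+\epsilon\Pi_y$ under $\mathbb P_1$. Let $Q$ have columns $A_1,\dots,A_\tau$, and put $o=Q^\top w$ and $V=Q^\top\Sigma Q\succeq I$.

Given the past, each answer has the same Gaussian law as it would under the fixed design $Q$. Multiplying these conditional densities shows that twice the log-likelihood ratio is
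$$|o|^2-o^\top V^{-1}o-\log\det V.\tag{6}$$
Under $\mathbb P_1$, the conditional mean of $w$ is $\bar w=\Sigma QV^{-1}o$. Its conditional covariance is $\Sigma-\Xi$, where $\Xi=\Sigma QV^{-1}Q^\top\Sigma$. Since $\mathbb E_1ww^\top=\Sigma$, it follows that $\mathbb E_1\bar w\bar w^\top=\mathbb E_1\Xi$. We also have
$$|o|^2=|Q^\top\bar w|^2\le|\bar w|^2,\qquad o^\top V^{-1}o=\bar w^\top\Sigma^{-1}\bar w,\qquad-\log\det V\le\operatorname{tr}V^{-1}-\tau.$$
Take expectations in (6), using $\operatorname{tr}(\Sigma^{-1}\Xi)=\operatorname{tr}(V^{-1}Q^\top\Sigma Q)=\tau$. This yields
$$2\,\mathrm{KL}\le\mathbb E_1\operatorname{tr}\big[V^{-1}Q^\top(\Sigma-I)^2Q\big]\le\epsilon^2\,\mathbb E_1\operatorname{tr}(Q^\top\Pi_yQ)\le\epsilon^2\eta D=C_*^2\eta\Gamma^2.$$
Average over $y$ and apply data processing to $\mathcal E$:
$$\mathbb P_1(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}\le\tfrac12C_*^2\eta\Gamma^2+\log2.$$
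Together with (2), this gives $\mathbb P_1(\mathcal E)\le0.1$. ∎

### C.2 From Hard Pairs to Regret

**Lemma C.1.** Take a $(\Gamma,\nu)$-hard pair with $C_*^2\Gamma^2\le d/4$. Suppose that for every integer $D\in[C_*^2\Gamma^2,d/2]$ there are rewards $f_W$ and a fixed map $\hat y:\mathbb B\to\mathcal Y$ with these properties:

1. For each $a$, the value $f_W(a)$ is a known affine function of $W$.
2. On $\mathcal G$, we have $f_W\in\mathcal F$.
3. On $\mathcal G$, the condition $\langle\hat y(a),y\rangle^2\le1/4$ implies $f_W^*-f_W(a)\ge c\epsilon$.

Then
$$\mathfrak R(\mathcal F,T)\ge c'\min\big\{T,\ \Gamma\sqrt{\nu T},\ \nu\Gamma\sqrt d\big\}.$$

*Proof.* Extend the learner arbitrarily to histories outside its class. For $t\le\nu D$, the action $a_t$ depends on fewer than $\nu D$ linear measurements of $W$. By Proposition 3.7, with probability at least $0.88$, the event $\mathcal G$ holds and round $t$ has regret at least $c\epsilon$.

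Regret is nonnegative in every round. Averaging over the instances in $\mathcal G$ therefore gives
$$\mathfrak R(\mathcal F,T)\ge c''\min\{T,\nu D\}\,\Gamma/\sqrt D.$$
Choose the admissible $D$ closest to $T/\nu$. The three terms of the claim correspond to $T/\nu$ lying below, inside or above the admissible interval. ∎

**Lemma C.2.** If $\mathcal F$ contains $\langle w,\cdot\rangle^p$ for every unit vector $w$, then $\mathfrak R(\mathcal F,T)\ge\frac12\min\{T,\lfloor d/2\rfloor\}$.

*Proof.* Draw $w$ uniformly from the sphere, and reveal $\langle w,a_t\rangle$ in each round. Orthonormalize the actions, inserting an arbitrary new direction whenever an action is redundant. By rotation invariance, the answers have the joint law of the first coordinates of $w$. The action $a_t$ lies in the span of the first $t$ directions. Hence $\mathbb Ef(a_t)\le\mathbb E\langle w,a_t\rangle^2\le t/d$ for $t\le d$, whereas $f^*=1$. ∎

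We will also use the polarization identity
$$\ell_1\cdots\ell_p=\frac1{2^pp!}\sum_{\xi\in\{\pm1\}^p}\xi_1\cdots\xi_p\Big(\sum_i\xi_i\ell_i\Big)^p.\tag{7}$$
It writes any product of $p$ linear forms as a network of width $2^p$. Put
$$\beta=\max_{0\le t\le1}t^{p-1}\sqrt{1-t^2}\in(0,1/2].$$

### C.3 Proof of Theorem 3.4 and Corollary 3.5

The upper bound follows from Theorem 3.2 and (1). For $k\ge d$, the stated minimum equals $\min\{T,dk,d^p\}$, so (1) suffices.

If $\min\{k,d\}$ is bounded by a constant, Lemma C.2 gives the lower bound. Assume from now on that both are large.

**Step 1: the code.** Let $A$ be a large integer depending only on $p$, chosen in Step 2. Put $m=Ah$, $n=(p-1)m$ and $M=h+n\le pm$. The large integer $h$ is chosen in Step 5.

We claim that there are triples $(i_l,i_l',i_l'')\in[h]^3$, for $l\in[n]$, with the following property. For uniform $\sigma\in\{\pm1\}^h$, the signs
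$$u_l(\sigma)=\sigma_{i_l}\sigma_{i_l'}\sigma_{i_l''}$$
are uniform and $\lfloor\alpha h\rfloor$-wise independent, where $\alpha=(45pA)^{-2}$.

Choose all indices independently and uniformly. A product of $t$ distinct $u_l$ has mean zero unless its $3t$ indices can be matched in equal pairs. Such a matching exists with probability at most $(3t/h)^{3t/2}$. The claim follows from the union bound
$$\sum_{1\le t\le\alpha h}\binom nt\Big(\frac{3t}h\Big)^{3t/2}\le\sum_{t\ge1}\big(15pA\sqrt\alpha\big)^t=\frac12.$$
Fix such triples, and let $\mathcal C=\{(\sigma,u(\sigma))\}\subset\{\pm1\}^M$.

**Step 2: the hard pair.** Split the last $n$ coordinates of $x\in\mathbb R^M$ into blocks $u^1,\dots,u^{p-1}$, each indexed by $\mathbb Z_m$. Choose a set $J\subseteq\{0\}\times\mathbb Z_m^{p-2}$ of size $b\ge1$, and put $K=mb$. Define $\phi:\mathbb R^M\to\mathbb R^K$ by
$$\phi(x)_{i,j}=K^{-1/2}\prod_{t=1}^{p-1}u^t_{i+j_t}\qquad(i\in\mathbb Z_m,\ j\in J).$$
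These $K$ monomials are distinct. Let $\mathcal Y=\phi(\mathcal C)$, and let $\pi$ be the image of the uniform law on $\mathcal C$. The set $\mathcal Y$ consists of at most $2^h$ unit vectors, so $\omega(\mathcal Y)\le\Gamma:=2\sqrt h$.

Put $r=\lfloor\alpha h/(2p)\rfloor\ge10$ and $\nu=rb$. Let $0\preceq N\preceq I$ with $\operatorname{tr}N\le2\nu$. The polynomial $(\phi^\top N\phi)^r$ has degree at most $2r(p-1)\le\alpha h$ in $u$. We may therefore compute its mean as if all the signs $u_l$ were independent.

Under full independence, put
$$X_t=\big(\mathbb E[\phi^\top N\phi\mid u^1,\dots,u^t]\big)^{1/2}.$$
Distinct monomials are orthogonal, so $X_0^2=\operatorname{tr}N/K\le2r/m$.

When the other blocks are sign vectors, $\phi$ is linear in $u^t$ and $|\phi|^2=|u^t|^2/m$. Hence, given the earlier blocks, $X_t=|Bu^t|$ for a matrix $B$ with $\|B\|\le m^{-1/2}$ and $\|B\|_F=X_{t-1}$. By (F4),
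$$\|X_t-X_{t-1}\|_{L^{2r}}\le C\sqrt{r/m}.$$
Summing over $t$ gives $\|X_{p-1}\|_{L^{2r}}\le C_2\sqrt{r/m}$, where $C_2\ge1$ depends on $p$ but not on $A$.

Put $\eta=e^2C_2^2r/m$. Markov's inequality yields $\pi(y^\top Ny>\eta)\le e^{-2r}$. Now choose $A\ge40e^2C_2^2C_*^2$. Then $\eta\le1/4$ and
$$10+10C_*^2\eta\Gamma^2=10+40e^2C_2^2C_*^2\,r/A\le2r.$$
The pair is thus $(\Gamma,\nu)$-hard, with $\Gamma\asymp\sqrt m$ and $\nu\asymp K$.

**Step 3: the penalty.** Define a form of degree $p$ by
$$H(x)=\sum_{i=1}^M(x_i^2-x_1^2)^2\big(x_i^{p-4}+x_1^{p-4}\big)+x_1^{p-4}\sum_{l=1}^n\big(x_{h+l}x_{i_l}-x_{i_l'}x_{i_l''}\big)^2.$$
It is nonnegative because $p$ is even. It vanishes on the union of lines $\mathbb R\mathcal C$, has at most $9M$ monomials, and is at most $6M$ on the unit ball. We claim that
$$\operatorname{dist}(x,\mathbb R\mathcal C)\le3\sqrt M\,H(x)^{1/p}.\tag{8}$$

Put $t=H(x)^{1/p}$. The $i$-th term of the first sum is at least $\big||x_i|-|x_1|\big|^p$. So $\big||x_i|-|x_1|\big|\le t$ for all $i$. If $|x_1|\le2t$, then $|x|\le3t\sqrt M$, and (8) holds.

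Otherwise $|x_i|>t$ for every $i$. If $\operatorname{sign}(x)$ violated a code constraint, the two products in the corresponding term would have opposite signs. That term would then exceed $t^p$, which is impossible. So $\operatorname{sign}(x)\in\mathcal C$, and $x$ is within $t\sqrt M$ of $|x_1|\operatorname{sign}(x)$. This proves (8).

**Step 4: the network.** Write $a=(x,z)\in\mathbb R^M\times\mathbb R^D$, ignoring unused coordinates. Put
$$g_W(x,z)=M^{(p-1)/2}D^{-1/2}\langle\phi(x),Wz\rangle,\qquad f_W=g_W-\lambda H,$$
where
$$R=15pM^{(p-1)/2},\qquad\zeta=\beta\epsilon/8,\qquad\lambda=\big(3\sqrt M\,R/\zeta\big)^p.$$
The reward is affine in $W$. By (7), it is a network of width at most $2^p(K+9M)\le10p\,2^pK$.

Let $\bar x$ be a nearest point of $\mathbb R\mathcal C$ to $x$. It is the projection of $x$ onto the line through some $\chi\in\mathcal C$, so $|\bar x|\le|x|$. Put $\hat y(a)=\phi(\chi)$. By homogeneity, $g_W(\bar x,z)\le\beta\,v(\hat y(a))$.

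Assume $\mathcal G$. The vector $\sqrt K\phi(x)$ lists distinct entries of $x^{\otimes(p-1)}$, and $\|W\|\le15\sqrt{KD}$. So $g_W$ is $R$-Lipschitz in $x$ on $\mathbb B$. With $t=R|x-\bar x|/\zeta$, inequality (8) gives $\lambda H(x)\ge t^p$. Since $\zeta\le1$,
$$f_W(a)\le\beta\,v(\hat y(a))+\zeta t-t^p\le\beta\,v(\hat y(a))+\zeta.\tag{9}$$
Taking $x$ on the planted line gives $f_W^*\ge\beta v(y)$. If $\langle\hat y(a),y\rangle^2\le1/4$, then $v(y)-v(\hat y(a))\ge\epsilon/4$, and hence
$$f_W^*-f_W(a)\ge\beta\epsilon/8.$$

We next check the range of $f_W$. By (9), $f_W\le\frac32\beta+\frac18\beta\le1$. Since $\epsilon\ge c\sqrt{M/d}$ and $M\le d$, we have $\lambda\le Cd^{p^2/2}$. Thus, for large $d$,
$$f_W\ge-R-6M\lambda\ge-d^{p^2}\quad\text{on }\mathbb B.$$

**Step 5: parameters.** Put $k_0=k/(10p\,2^p)$. Let $m$ be the largest multiple of $A$ not exceeding $\min\{k_0,d/(2p)\}$, and let $b=\min\{\lfloor k_0/m\rfloor,m^{p-2}\}$.

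The width is then at most $k$. Also $M\le d/2$ and $C_*^2\Gamma^2\le m\le d/4$. The sizes satisfy
$$m\asymp\min\{k,d\},\qquad K\asymp\min\{k,d^{p-1}\}.$$
Lemma C.1 gives
$$\mathfrak R(\mathcal N_\Lambda,T)\ge c\min\big\{T,\ \sqrt{mKT},\ K\sqrt{md}\big\}.$$
For $k\le d$, this has order $\min\{T,k\sqrt T,\sqrt{dk^3}\}$. For $k\ge d$, it has order $\min\{T,dk,d^p\}$. Combining it with Lemma C.2 proves the theorem. ∎

**Proof of Corollary 3.5.** (a) For the upper bound, run Algorithm 1 with $m=\lceil Ck/\varepsilon^2\rceil$ if this is less than $d$. Otherwise identify $f$.

For the lower bound with $k$ large, use the construction above with $D=\lfloor\min\{c'k/\varepsilon^2,d/2\}\rfloor$. Choose $c'$ so that $\beta\epsilon/8>\varepsilon$. This $D$ is admissible when $\varepsilon$ is below a small constant. By Proposition 3.7, more than $\nu D\asymp\min\{k^2/\varepsilon^2,dk\}$ evaluations are needed. The term $d$, which also covers bounded $k$, follows from the proof of Lemma C.2 and Markov's inequality.

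(b) Theorem 3.2 applies with $s\le k^p$, and $\sqrt{dk^3}\le d+k^3$. Together with (1), this gives the upper bound. For the lower bound, combine Lemma C.2 with Theorem 3.4 in dimension $k\ge2$ and width $k^{p-1}$, placed on the first $k$ coordinates. ∎

### C.4 Proof of Theorem 3.8

**Part (a).** The upper bound follows from Theorem 3.2 with $s=0$, together with (1). For bounded $k$, take $q_k(x)=x_1^4$ and apply Lemma C.2. Assume that $k$ is large.

*A quadratic embedding.* Let $\eta\le1/4$ be a small absolute constant, chosen below. We claim that for $K=A'h$, with $A'$ depending only on $\eta$, there is a linear map $B:\mathbb R^{h\times h}\to\mathbb R^K$ with the following properties. Put $\psi(x)=B(xx^\top)$, $y(x)=\psi(x)/|\psi(x)|$ and $\mathcal Y=\{y(x):|x|=1\}$. Then, for all unit vectors $x,x'$,
$$0.9\le|\psi(x)|\le1.1,\qquad\langle y(x),y(x')\rangle\le\langle x,x'\rangle^2+\frac\eta{16},\qquad\omega(\mathcal Y)\le\Gamma:=7\sqrt h.\tag{10}$$

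Take $B$ with independent $N(0,1/K)$ entries. The set $\{xx^\top:|x|=1\}$ has width at most the expected norm of a standard Gaussian $h\times h$ matrix, which is at most $2\sqrt h$. This has two consequences.

- By (F3), the expected supremum of $\big||BX|-\|X\|_F\big|$ over $X=xx^\top\pm x'x'^\top$ is at most $4C_0\sqrt{h/K}$.
- Given $\gamma$, the matrix $B^\top\gamma$ is standard Gaussian times $|\gamma|/\sqrt K$. So the expected width of $\{\psi(x):|x|=1\}$ is at most $2\sqrt h$.

By Markov's inequality, some $B$ satisfies both bounds up to a factor of $3$. For large $A'$, polarization gives the first two properties in (10). The third follows from $6/0.9<7$.

*Hardness.* Let $\pi$ be the law of $y(x)$ for $x=\sigma/\sqrt h$, where $\sigma$ is a uniform sign vector. Fix a unit vector $e$, and consider the event
$$\mathcal A=\big\{\langle e,y(x)\rangle\ge\sqrt{\eta/8}\big\}.$$
If it is nonempty, draw $x,x'$ independently conditioned on $\mathcal A$, and put $S=\mathbb E[xx^\top\mid\mathcal A]$. By (10),
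$$\|S\|_F^2=\mathbb E\langle x,x'\rangle^2\ge\big|\mathbb E[y(x)\mid\mathcal A]\big|^2-\frac\eta{16}\ge\frac\eta{16}.$$
Apply (F4) to $Z=S/\|S\|_F$, which has $\operatorname{tr}Z\le\sqrt h$. Conditional Jensen's inequality gives
$$\Pr(\mathcal A)\exp\Big(c\big(h\sqrt\eta/4-\sqrt h\big)\Big)\le2.$$
Thus $\Pr(\mathcal A)\le\exp(-c_3\sqrt\eta\,h)$ for large $h$, where $c_3>0$ is absolute.

Now let $0\preceq N\preceq I$ with $\operatorname{tr}N\le2\nu$. Let $P$ project onto the eigenvectors of $N$ with eigenvalue above $\eta/2$. Its rank is at most $4\nu/\eta$, and $y^\top Ny>\eta$ implies $|Py|^2>\eta/2$. In that case, some $e$ in a $1/2$-net of the unit sphere of the range of $P$ has $\langle e,y\rangle\ge\sqrt{\eta/8}$. With $\nu=c_3\eta^{3/2}h/16$, a union bound gives
$$\pi(y^\top Ny>\eta)\le5^{4\nu/\eta}\exp(-c_3\sqrt\eta\,h)\le\exp(-c_3\sqrt\eta\,h/2).$$
Choose $\eta$ so small that $490C_*^2\eta\le c_3\sqrt\eta/4$. Then (2) holds for large $h$.

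*The link.* For $(x,w,t)\in\mathbb R^h\times\mathbb R^K\times\mathbb R$, put
$$q_k(x,w,t)=\tfrac12\Big(\langle\psi(x),w\rangle-\tfrac12|\psi(x)|^2+\tfrac12|x|^2\Big)+t^4.$$
Take $h=\lfloor ck\rfloor$, with $c$ small enough that $h+K+1\le k$ and $C_*^2\Gamma^2\le k/4$. The last summand makes Lemma C.2 applicable. For Lemma C.1, use
$$f_W(x,z)=q_k\big(x,\,Wz/\sqrt D,\,0\big),\qquad\hat y(x,z)=y(x),$$
with an arbitrary value of $\hat y$ at $x=0$. This reward is affine in $W$.

Put $r_1=|\psi(x)|$ and $r_2=\sqrt{1-|x|^2}$. By (10), $r_1r_2\le1/2$. Maximizing over $|z|\le r_2$ gives
$$\max_z2f_W(x,z)=\tfrac12+\big(v(\hat y)-1\big)r_1r_2-\tfrac12(r_1-r_2)^2.$$
Assume $\mathcal G$. Then $|2f_W|\le0.75+0.605+0.5<2$, so $f_W$ belongs to the class. If $\langle\hat y,y\rangle^2\le1/4$, the last display is at most $\frac12+0.07\epsilon$.

Along the planted ray, $r_1<r_2$ at $x=0$, and $r_1>r_2$ at $|x|^2=3/4$. At some point between them, $r_1=r_2\ge1/2$. There the display is at least $\frac12+0.1\epsilon$.

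Lemma C.1 therefore applies with $\Gamma\asymp\sqrt k$ and $\nu\asymp k$. Together with Lemma C.2, it proves (a).

**Part (b).** By Lemma C.2, we may again assume that $k$ is large. Put $K=\lfloor k/2^p\rfloor$, and let $\pi$ be uniform on $\mathcal Y=\{e_1,\dots,e_K\}$. Take $\Gamma=\sqrt{2\log2K}$ and $\eta=\Gamma^{-2}$. Markov's inequality gives
$$\pi(y^\top Ny>\eta)\le2\nu\Gamma^2/K.$$
So the pair is $(\Gamma,\nu)$-hard for $\nu=cK/\Gamma^2$.

Let $w_j$ be the rows of $W$, and put
$$f_W(x,z)=D^{-1/2}\sum_{j=1}^Kx_j^{p-1}\langle w_j,z\rangle.\tag{11}$$
By (7), this is a network of width at most $k$. Since $p\ge3$, for $(x,z)\in\mathbb B$ with $x\ne0$ we have
$$|f_W(x,z)|\le\beta\sum_j\frac{x_j^2}{|x|^2}\,v(e_j).$$
On $\mathcal G$, it follows that $|f_W|\le1$. Also $f_W^*\ge\beta v(y)$.

Let $\hat y=e_j$ for an index $j$ maximizing $|x_j|$. If $\hat y\ne y$, the planted index has weight at most $1/2$ in the sum above. On $\mathcal G$ the gap is then at least $\beta\epsilon/8$, and the same is true at $x=0$. Lemmas C.1 and C.2 prove (b). ∎

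### C.5 Proof of Proposition 3.9

For bounded $k$, use Lemma C.2. Otherwise take $K=\lfloor k/2^p\rfloor$ and $D=\lfloor d/2\rfloor$. The functions (11) form a linear space of dimension $KD$.

Answer $0$ to the learner's first $n=\min\{T,KD-1\}$ actions. Some nonzero function in this space vanishes at all of them. It is odd in $z$, so it can be scaled to satisfy $f^*=1$ and $|f|\le1$ on $\mathbb B$. On this reward the deterministic learner plays the same $n$ actions, and incurs regret $1$ for each. ∎
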